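\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ktox}{\kappa_{\mathrm{tox}}}
\newcommand{\eint}{\varepsilon^{\mathrm{int}}}

\title{Representation and best response: an elementary proof of a corrected contract theorem for dark and lit pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mastrolia and Wang on the compensation and best response of a broker with exponential utility who trades in dark and lit pools. The theorem is false as printed, and we prove a corrected version without the theory of quadratic BSDEs. First, along any strategy with bounded inventories and transient impact, every contract admitted by these authors has exactly one representation whose value process satisfies a logarithmic bound in the number of dark-pool arrivals. The proof uses a change of variable that makes the equation Lipschitz, and two explicit barriers. Second, for contracts indexed on the realized state, whose sensitivities satisfy a BMO-type condition and a lower bound on jumps, we obtain the broker's value and all optimal strategies over an enlarged admissible set. Finally, we give counterexamples to the printed statement.
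\end{abstract}

\section{Introduction}

\subsection{Contract representation in continuous time}

Following \cite{San08,CPT18}, a principal-agent problem is usually solved by writing the compensation as the terminal value of the agent's continuation value; see \cite{HT26} for a recent development. For an agent with exponential utility exposed to Brownian and Poisson risks, \cite[Theorem 3.1]{EMRT21} obtains such a representation by dynamic programming. There, the controls and the inventory are bounded, and the inventory is a function of the contractible processes.

Mastrolia and Wang \cite{MW25} consider a broker who chooses unbounded trading rates and routes orders to several dark pools. Their central result, \cite[Theorem 2]{MW25}, has two parts. The first says that every contract in their class $\mathcal C$ is the terminal value of exactly one square-integrable solution $(Y,Z,K)$ of a backward stochastic differential equation (BSDE). It also identifies $\mathcal C$ with the set $\Xi$ of contracts generated by square-integrable $(Z,K)$ and by an initial value above the participation level. The second gives the broker's value and optimal feedback for every contract in $\Xi$.

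\subsection{Quadratic BSDEs with jumps}

The driver of this BSDE is quadratic in $Z$, exponential in $K$, and in general neither convex nor concave. The argument of \cite{MW25} takes existence from the general theorem of Antonelli and Mancini \cite{AM16}, and treats uniqueness by a separate comparison argument for $-e^{-\rho Y}$.

Our proof borrows several known devices. Exponential changes of variable go back at least to \cite{Kob00}. Their use to remove a quadratic term, and the construction of a solution between two barriers, appear in \cite{BEO17,Bah19}. Truncation of an exponential jump term is used in \cite{Bec06,BBK16}, localization by an a priori bound in \cite{BH06}, and decomposition along jump times in \cite{KL14}. The verification step is the martingale optimality principle of \cite{HIM05}, which \cite{EMRT21,MW25} also follow. Changes of measure for intensities that grow linearly with the number of jumps are treated in \cite{SH12}.

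\subsection{Problem considered and contributions}

Our aim is a simple and complete proof of \cite[Theorem 2]{MW25}. This cannot be achieved for the printed statement, which Section~\ref{sec:examples} disproves. Theorem~\ref{thm:main} below keeps every contract of $\mathcal C$, any number of pools and arbitrary liquidity laws, and needs no smallness or concavity condition on the parameters. It differs from the printed statement as follows.
\begin{enumerate}[leftmargin=1.6em]
\item The driver depends on the controlled state, that is, on the inventories and the transient impact. We represent a contract along a given strategy, whose state we assume bounded. We compute the best response to the payment rule evaluated along the realized state, and there we assume no bound on the state.
\item Square integrability is not enough. Uniqueness and the identity between the two sets of contracts are stated under a growth condition on $Y$. The value formula is stated under conditions on $(Z,K)$, which the representation always satisfies.
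\item We enlarge the set of strategies so that it contains the optimal feedback.
\item We restore a drift term in the Hamiltonian and a weight $e^{-\rho K}$ in the routing rule, and we let $K$ depend on the available liquidity.
\end{enumerate}
The counterexamples show that the restrictions in items 1 and 2 cannot simply be dropped. We do not claim that they are the weakest possible.

The simplification is that existence and uniqueness both follow from one comparison estimate. The only BSDE result that we import is existence for Lipschitz drivers.

Section~\ref{sec:overview} describes the argument informally. Section~\ref{sec:model} contains the model, the theorem and its proof. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Overview of the argument}\label{sec:overview}

Let $N$ count the dark-pool arrivals and let $\rho$ be the broker's risk aversion. The representation rests on three observations.
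\begin{itemize}[leftmargin=1.2em]
\item \textbf{Contracts grow slowly.} The integrability assumption of \cite{MW25} forces $e^{2\rho|\xi|}\le C(1+N_T)$. The problem is therefore bounded up to the $n$-th arrival.
\item \textbf{The quadratic term has a constant coefficient.} In the Brownian variable, the driver is $\frac c2z^2$ plus a minimum of affine functions. Transforming $Y$ with the exponent $c$, rather than $-\rho$, makes the bounded problem Lipschitz.
\item \textbf{Late arrivals matter little.} Adding a multiple of $e^{L(T-t)}(1+N_t)$ to a solution gives a supersolution. An error of order $\log n$ at the $n$-th arrival thus changes the solution by $O(n^{-1}\log n)$. This gives existence and uniqueness together.
\end{itemize}

\section{Mathematical model and main result}\label{sec:model}

\subsection{Market model}

Under $\PP^0$, let $W$ be a Brownian motion on $[0,T]$. Let $\mu$ be an independent Poisson measure with marks $e=(i,r)\in E:=\{1,\dots,M\}\times\R_+$ and compensator $dt\,\pi(de)$, where $\pi(\{i\}\times dr)=\lambda_0^{(i)}F_i(dr)$. An atom $(t,i,r)$ is an arrival of liquidity $r$, of law $F_i$, in pool $i$. The filtration is the augmented one of $(W,\mu)$. We set
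\[
\widetilde\mu:=\mu-dt\,\pi,\quad \Lambda:=\pi(E),\quad N_t:=\mu((0,t]\times E),\quad \tau_n:=\inf\{t:N_t=n\}\wedge T.
\]
Almost surely, $\tau_n=T$ for large $n$. We write $\E$ for expectation under $\PP^0$, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $C$ for deterministic constants that may change from line to line. The space $\mathbb S^2$ consists of adapted c\`adl\`ag $Y$ with $\E\sup_tY_t^2<\infty$. The spaces $\mathbb H^2$ and $\mathbb K^2$ consist of predictable $Z$ and $K$ with $\E\int_0^TZ_t^2dt<\infty$ and $\E\int_0^T\|K_t\|^2dt<\infty$.

A martingale $\mathcal M$ is BMO if $\E[|\mathcal M_T-\mathcal M_{\tau-}|^2\,|\,\mathcal F_\tau]\le C$ for all stopping times $\tau$. Its jumps are then bounded. Besides standard stochastic calculus, we use two classical facts.
\begin{itemize}[leftmargin=2.2em]
\item[(L)] Let $\mathsf g_t(v,z,w)$ be predictable and uniformly Lipschitz on $\R\times\R\times L^2(\pi)$, with $\mathsf g(0,0,0)$ bounded. For any terminal value in $L^2(\mathcal F_T)$, the equation $dV=-\mathsf g(V,z,w)dt+z\,dW+\int_Ew\,d\widetilde\mu$ has a solution in $\mathbb S^2\times\mathbb H^2\times\mathbb K^2$ \cite{TL94,BBP97}. The case $\mathsf g=0$ is martingale representation.
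\item[(B)] Let $\mathcal M$ be a continuous BMO martingale. Then $\E e^{x\langle\mathcal M\rangle_T}<\infty$ for some $x>0$, and $\mathcal E(\mathcal M)$ is a martingale. Under the measure with density $\mathcal E(\mathcal M)_T$, the Girsanov transform of any continuous BMO martingale is BMO \cite[Chapters 2 and 3]{Kaz94}.
\end{itemize}

Let $\mathcal V$ be the set of predictable $\theta$ such that $|\theta_t|\le\beta_t+\int_0^t\beta_sds$ for some predictable $\beta\ge0$ for which every stopped integral $(\beta\cdot W)^{\tau_n}$ is BMO. This vector space contains all BMO integrands and is stable under $\theta\mapsto\int_0^\cdot|\theta_s|ds$.

\begin{lemma}\label{lem:mart}
If $\theta\in\mathcal V$ and $\psi$ is predictable with $0<\psi_t(e)\le C(1+N_{t-})$, then $D:=\mathcal E\big(\theta\cdot W+\int_0^\cdot\!\int_E(\psi-1)d\widetilde\mu\big)$ is a martingale.
\end{lemma}

\begin{proof}
Stop all processes at $\tau_n$, and write $\theta=\theta'+\theta''$ with $|\theta'|\le\beta$ and $|\theta''|\le\int_0^\cdot\beta_sds$. By (B), $\mathcal E(\theta'\cdot W)$ defines a probability under which $\int_0^{\tau_n}\beta_t^2dt$, and hence $\sup_{t\le\tau_n}|\theta''_t|^2$, has an exponential moment. Under this probability, $\theta''$ satisfies Novikov's condition on all sufficiently short intervals. So $\mathcal E(\theta\cdot W)^{\tau_n}$ is a $\PP^0$-martingale. The jump factor of $D$ is bounded on $[0,\tau_n]$. Hence the local martingale $D^{\tau_n}$ is of class (D), and it defines a probability $\QQ_n$.

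Under $\QQ_n$, the intensity of $N$ up to $\tau_n$ is at most $C\Lambda(1+N_{t-})$. Gronwall's lemma gives $\E^{\QQ_n}[1+N_{\tau_n}]\le e^{C\Lambda T}$. Therefore $\E D_T\ge\QQ_n(N_{\tau_n}<n)\to1$.
\end{proof}

We now recall the dynamics of \cite[Section 3]{MW25}. The constants $Q_0,\rho,\sigma,\lambda,\delta,\gamma,\ktox$ are positive, $\alpha_B,\alpha_C,\phi,\eta,\kappa,\epsilon$ are nonnegative, and $\eint\in\R$. The high-frequency traders' rate $\varsigma$ is a feedback of their own inventory, so we treat it as a given function in $L^2(0,T)$.

A strategy $\alpha=(\nu,h,u,\ell)$ consists of a lit rate for the client, a hedging rate, an internalization rate and dark-pool orders. The state $\mathbf X=(Q^C,Q^B,I)$ collects the client's inventory, the broker's inventory and the transient impact. It starts from $(Q_0,0,0)$. Together with the price $S$ and the broker's cash $X^B$, it follows
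\begin{gather*}
dQ^C_t=(\nu_t-u_t)dt-\int_E(\ell^i_t\wedge r)\,\mu(dt,de),\qquad dQ^B_t=(u_t+h_t)dt,\\
dI_t=\big(\eta(\nu_t+h_t+\varsigma_t)-\kappa I_t\big)dt,\qquad dS_t=\sigma dW_t-\kappa I_tdt,\\
dX^B_t=-\big(S_t(h_t+u_t)+\eint u_t+\lambda(\nu_t^2+h_t^2)+\delta(|\nu_t|+|h_t|)\big)dt.
\end{gather*}
Put $b:=(\gamma+\eta)/\sigma$, $\theta^0_t:=(\epsilon+\eta)\varsigma_t/\sigma$ and $\theta^\alpha:=b(\nu+h)+\theta^0$.

\begin{definition}[Admissible strategies]
The set $\mathcal A$ consists of the predictable $\alpha$ such that $\nu,h,u\in\mathbb H^2$, $u\ge0$, $\theta^\alpha\in\mathcal V$ and $\ell_t\in\mathcal L(Q^C_{t-})$, where $\mathcal L(q):=\{\ell\in\R_+^M:\sum_i\ell^i\le q^+\}$. For $\alpha\in\mathcal A$, let $L^\alpha:=\mathcal E(\theta^\alpha\cdot W)$ and $d\PP^\alpha:=L^\alpha_Td\PP^0$.
\end{definition}

By Lemma~\ref{lem:mart}, $\PP^\alpha$ is a probability. The set $\mathcal A_0$ of strategies admitted in \cite{MW25} is the subset on which $\theta^\alpha\cdot W$ is BMO and $\sum_i\ell^i\le Q^C$. The latter condition forces $Q^C\ge0$.

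\subsection{The broker's problem}

A broker who receives $\xi$ has value $V_0^B:=\sup_{\alpha\in\mathcal A}\E^{\PP^\alpha}[-e^{-\rho(\xi+G_T)}]$, where
\[
G_t:=X^B_t+Q^B_t(S_t-\alpha_BQ^B_t)-\alpha_C(Q^C_t)^2-\int_0^t\big(\ktox u_s^2+\phi(Q^B_s)^2\big)ds.
\]
The product rule gives
\begin{equation}\label{eq:G}
dG_t=g\,dt+\sigma Q^B_tdW_t+\int_E\Delta\,\mu(dt,de).
\end{equation}
Here $g$ and $\Delta$ are the following functions of the action and of $\mathbf x=(q^C,q^B,\iota)$, evaluated at $(\alpha_t,\mathbf X_{t-})$:
\begin{align*}
g&:=-\lambda(\nu^2+h^2)-\delta(|\nu|+|h|)-\eint u-\ktox u^2\\
&\qquad-2\alpha_Bq^B(u+h)-2\alpha_Cq^C(\nu-u)-\phi(q^B)^2-\kappa\iota q^B,\\
\Delta(i,r)&:=\alpha_C(\ell^i\wedge r)\big(2q^C-(\ell^i\wedge r)\big)\ge0.
\end{align*}
The Hamiltonian $H^B(t,\mathbf x,z,k)$ is the supremum, over $\nu,h\in\R$, $u\ge0$ and $\ell\in\mathcal L(q^C)$, of
\begin{equation}\label{eq:h}
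h^B:=g+\big(b(\nu+h)+\theta^0_t\big)z-\frac\rho2z^2+\frac1\rho\int_E\big(1-e^{-\rho(k+\Delta)}-\rho k\big)d\pi.
\end{equation}
Along a strategy $\alpha$, and whenever the integrals exist, a triple $(Y_0,Z,K)$ generates
\begin{equation}\label{eq:Y}
Y^\alpha_t:=Y_0-\int_0^tH^B(s,\mathbf X_{s-},Z_s,K_s)ds+\int_0^t(Z_s-\sigma Q^B_s)dW_s+\int_0^t\!\!\int_EK_s\,d\widetilde\mu.
\end{equation}

\begin{remark}[The drift term]\label{rem:drift}
As in the risk-neutral equation \cite[(3.6)]{MW25}, our $Z$ is the broker's total exposure to $W$, and the contract has integrand $\zeta=Z-\sigma Q^B$. The Hamiltonian of \cite[Section 3.2.2]{MW25} has $(\theta^\alpha-\kappa\iota/\sigma)\zeta$ in place of our $\theta^\alpha(\zeta+\sigma q^B)-\kappa\iota q^B$. In particular, it omits the price drift earned on $Q^B$, which is present in \cite[(3.3)]{MW25}. The two agree when $q^B=\iota=0$.
\end{remark}

\begin{definition}[Contracts]
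A process $Y$ is \emph{tame} if $e^{2\rho|Y_t|}\le C(1+N_t)$ on $[0,T]$ for some $C$. The set $\mathcal C^\star$ consists of the $\mathcal F_T$-measurable $\xi$ with $e^{2\rho|\xi|}\le C(1+N_T)$ for some $C$. The set $\mathcal Z$ consists of the $(Z,K)\in\mathbb H^2\times\mathbb K^2$ with $Z\in\mathcal V$ and $e^{-\rho K_t}\le C(1+N_{t-})$ for some $C$.
\end{definition}

The class $\mathcal C$ of \cite{MW25} consists of the $\xi$ such that, for some $d>2\rho$, the process $\mathcal M_t:=\operatorname{ess\,sup}_{\alpha\in\mathcal A_0}\E^{\PP^\alpha}[e^{d|\xi|}\,|\,\mathcal F_t]$ is a BMO martingale, which we understand under $\PP^0$.

\begin{lemma}\label{lem:growth}
We have $\mathcal C\subset\mathcal C^\star$.
\end{lemma}

\begin{proof}
Write $d\mathcal M=z\,dW+\int_Ew\,d\widetilde\mu$. Take $\nu=u=0$ and $\ell=0$, and choose $h$ so that $\theta^\alpha=\operatorname{sgn}z$. Then $\alpha\in\mathcal A_0$ and $L^\alpha$ is square integrable, so
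\[
\mathcal M_0\ge\E[L^\alpha_T\mathcal M_T]=\mathcal M_0+\E\int_0^TL^\alpha_t|z_t|dt.
\]
Thus $z=0$. The jumps of $\mathcal M$ are bounded, so $w$ is bounded. It follows that $e^{d|\xi|}=\mathcal M_T\le\mathcal M_0+C(N_T+\Lambda T)$.
\end{proof}

\subsection{Solving the backward equation}\label{sec:bsde}

In this subsection we fix a strategy whose state $\mathbf X$ is bounded. We seek a tame solution of \eqref{eq:Y} with a given terminal value, at first with integrands that are only almost surely square integrable in time.

For this purpose we may assume $\theta^0=0$. Indeed, replacing $W$ by $W-\int_0^\cdot\theta^0_sds$ and adding the bounded process $\int_0^\cdot\sigma\theta^0_sQ^B_sds$ to $Y$ removes $\theta^0$ from \eqref{eq:Y}. The filtration is unchanged, and the new pair $(W,\mu)$ has the original law under an equivalent measure.

The maximizations in $\nu$ and $h$ are both of the form
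\[
\sup_{v\in\R}\{pv-\lambda v^2-\delta|v|\}=\frac1{4\lambda}\min_{|s|\le\delta}(p-s)^2,
\]
with $p=bz-2\alpha_Cq^C$ and $p=bz-2\alpha_Bq^B$ respectively. Set $\zeta:=Z-\sigma Q^B$ and $c:=b^2/\lambda-\rho$, and expand the squares. Then \eqref{eq:Y} reads
\begin{equation}\label{eq:bsde}
dY_t=-\Gamma_tdt+\zeta_tdW_t+\int_EK_t\,\mu(dt,de)
\end{equation}
with $\Gamma_t=f_t(\zeta_t,K_t)$, where
\begin{equation}\label{eq:f}
\begin{aligned}
f_t(\zeta,k)&:=\frac c2\zeta^2+\min_{s\in[-\delta,\delta]^2}\{a_t(s)\zeta+a'_t(s)\}+J_t(k),\\
J_t(k)&:=\max_{\ell\in\mathcal L(Q^C_{t-})}\frac1\rho\int_E\big(1-e^{-\rho(k+\Delta)}\big)d\pi.
\end{aligned}
\end{equation}
The coefficients $a$ and $a'$ are continuous functions of $(s,\mathbf X_{t-})$, and so are bounded. Since $\Delta\ge0$, bounded $k,k'$ satisfy
\begin{equation}\label{eq:J}
J_t(k')-J_t(k)\le\int_Ee^{-\rho k}(k'-k)^+d\pi,\qquad |J_t(k)|\le\frac1\rho\int_E(1+e^{-\rho k})d\pi.
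\end{equation}
In particular, $J_t$ is nondecreasing, and it is Lipschitz on uniformly bounded sets.

A process of the form \eqref{eq:bsde} is a \emph{supersolution} if $\Gamma\ge f(\zeta,K)$, a \emph{subsolution} if $\Gamma\le f(\zeta,K)$, and a \emph{solution} if both hold. It determines $\zeta$ through its bracket with $W$, and $K$ through its jumps. Since $Y_t=Y_{t-}+K_t(e)$ at the atoms of $\mu$, a predictable bound on $Y$ after each arrival holds for $Y_{t-}+K_t(e)$, $d\PP^0dt\,d\pi$-almost everywhere.

Our first barrier is
\[
B_t:=A(1+T-t)+\frac1{2\rho}\log(1+N_t),
\]
where $A$ is any constant that bounds $|f_t(0,k)|$ for all $|k|\le1/\rho$. The jumps of $B$ lie in $[0,1/\rho]$. Hence $B$ is a supersolution and $-B$ is a subsolution. A process $Y$ is tame exactly when $|Y|\le B$ for $A$ large enough.

\begin{lemma}[The stopped equation]\label{lem:stopped}
Fix $n\ge1$ and work on $[0,\tau_n]$.
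\begin{enumerate}
\item[(i)] If $Y$ is a bounded subsolution, $Y'$ is a bounded supersolution and $Y_{\tau_n}\le Y'_{\tau_n}$, then $Y\le Y'$.
\item[(ii)] If $\chi$ is $\mathcal F_{\tau_n}$-measurable and $|\chi|\le B_{\tau_n}$, there is a solution with $Y_{\tau_n}=\chi$ and $|Y|\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the constant $\bar y$ bound $|Y|$ and $|Y'|$ in case (i), and $B$ in case (ii). Put $\Phi(y):=\int_0^ye^{cx}dx$. Let $\Psi$ be the inverse of $\Phi$ on $\Phi([-\bar y,\bar y])$, extended continuously by constants. Define
\[
\widetilde f_t(v,z,w):=\min_{s\in[-\delta,\delta]^2}\big\{a_t(s)z+a'_t(s)e^{c\Psi(v)}\big\}+e^{c\Psi(v)}J_t\big(\Psi(v+w)-\Psi(v)\big).
\]
The function $\Psi$ is bounded, Lipschitz and nondecreasing. So $\widetilde f$ is uniformly Lipschitz, and nondecreasing in $w$. Because $\Phi''=c\Phi'$, the It\^o correction cancels the term $\frac c2\zeta^2$. Thus a process $Y$ with $|Y|\le\bar y$ is a subsolution, or a supersolution, for $f$ if and only if $\Phi(Y)$ is one for $\widetilde f$. The integrands of $\Phi(Y)$ are $z=e^{cY_-}\zeta$ and $w=\Phi(Y_-+K)-\Phi(Y_-)$.

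Let $V,V'\in\mathbb S^2$ be a subsolution and a supersolution for $\widetilde f$, with $V_{\tau_n}\le V'_{\tau_n}$. Let $U:=V-V'$, with coefficients $(\Gamma,z,w)$ as in \eqref{eq:bsde}. On $\{U>0\}$ we have $w^+\le(U+w)^+$, and hence $\Gamma\le C(U+|z|+\|(U+w)^+\|)$. By Young's inequality, the drift of $(U^+)^2$ satisfies
\[
-2U^+\Gamma+\one_{\{U>0\}}z^2+\|(U+w)^+\|^2-\Lambda(U^+)^2\ge-C'(U^+)^2,
\]
with $C':=2C+2C^2+\Lambda$. So $e^{C't}(U_t^+)^2$ is a local submartingale with integrable supremum, and it vanishes at $\tau_n$. Therefore $V\le V'$, which proves (i).

For (ii), apply (L) with driver $\one_{\{t\le\tau_n\}}(\widetilde f-\int_Ew\,d\pi)$ and terminal value $\Phi(\chi)$. The comparison just proved places the solution $V$ between $\Phi(-B)$ and $\Phi(B)$. Take $Y:=\Psi(V)$.
\end{proof}

\begin{proposition}\label{prop:bsde}
Along a strategy with bounded state, every $\xi\in\mathcal C^\star$ is the terminal value of exactly one tame solution of \eqref{eq:Y}. This solution satisfies $Y\in\mathbb S^2$ and $(Z,K)\in\mathcal Z$.
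\end{proposition}

\begin{proof}
\textbf{Step 1: the estimate.} Choose $A$ so large that $|\xi|\le B_T$. Let $Y$ be a solution on $[0,\tau_n]$ with $|Y|\le B$. From $|K|\le|Y_-|+|Y_-+K|$ we get
\begin{equation}\label{eq:K}
e^{\rho|K_t|}\le C_A(1+N_{t-}),\qquad C_A:=2e^{2\rho A(1+T)}.
\end{equation}
Our second barrier is $R_t:=e^{L(T-t)}(1+N_t)$, with $L:=\Lambda C_A$. For any constant $x\ge0$, \eqref{eq:J} and \eqref{eq:K} give
\[
f_t\big(\zeta_t,K_t+xe^{L(T-t)}\big)\le f_t(\zeta_t,K_t)+xLR_{t-}.
\]
This says that $Y+xR$ is a supersolution.

Let $Y'$ be another such solution, with $Y'_{\tau_n}=Y_{\tau_n}$ on $\{N_T<n\}$. On the complementary event $N_{\tau_n}=n$, so $|Y_{\tau_n}-Y'_{\tau_n}|\le2B_{\tau_n}\le x_nR_{\tau_n}$, where
\[
x_n:=\frac{2A(1+T)+\rho^{-1}\log(1+n)}{1+n}\longrightarrow0.
\]
Applying Lemma~\ref{lem:stopped}(i) in both directions yields
\begin{equation}\label{eq:key}
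|Y-Y'|\le x_nR\quad\text{on }[0,\tau_n].
\end{equation}

\textbf{Step 2: uniqueness and existence.} Two tame solutions with terminal value $\xi$ satisfy \eqref{eq:key} for a common $A$ and all $n$. Hence they coincide.

For existence, let $Y^n$ be given by Lemma~\ref{lem:stopped}(ii) with $\chi=\xi\one_{\{N_T<n\}}$. By \eqref{eq:key}, $|Y^m-Y^n|\le x_nR$ on $[0,\tau_n]$ for $m\ge n$. So on each $[0,\tau_j]$, the sequence converges uniformly in $(t,\omega)$. Its limit $Y$ satisfies $|Y|\le B$ and $Y_T=\xi$. Let $\widetilde Y$ be the solution on $[0,\tau_j]$ with terminal value $Y_{\tau_j}$. A solution plus a constant is again a solution, so Lemma~\ref{lem:stopped}(i) gives
\[
|\widetilde Y-Y^n|\le\|Y_{\tau_j}-Y^n_{\tau_j}\|_{L^\infty}\longrightarrow0.
\]
Thus $Y=\widetilde Y$ is a solution on $[0,\tau_j]$ for every $j$, and therefore on $[0,T]$.

\textbf{Step 3: integrability.} We return to $\PP^0$ and a general $\theta^0$. Tameness and \eqref{eq:K} give $Y\in\mathbb S^2$ and the conditions on $K$. By \eqref{eq:f}, \eqref{eq:J} and \eqref{eq:K}, the $dt$-coefficient of $Y$ is bounded in absolute value by $C_0(\zeta^2+1+N+|\theta^0|^2)$ for some $C_0$. With $p:=2C_0+2$, the $dt$-coefficient of $\cosh(pY)$ between arrivals is then at least
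\[
p\cosh(pY)\big(\zeta^2-C_0(1+N+|\theta^0|^2)\big).
\]
Moreover, $1\le\cosh(pY)\le C(1+N)^{p/(2\rho)}$. Summing over the jumps, we obtain for stopping times $\tau\le\tau'$
\[
\int_\tau^{\tau'}\zeta_t^2dt\le C(1+N_{\tau'})^{1+p/(2\rho)}-\int_\tau^{\tau'}p\sinh(pY_t)\zeta_tdW_t.
\]
Localize the last integral and condition on $\mathcal F_\tau$. The choice $(\tau,\tau')=(0,T)$ gives $\zeta\in\mathbb H^2$. The choice $\tau'=\tau_n$ shows that $(\zeta\cdot W)^{\tau_n}$ is BMO. Both properties pass to $Z=\zeta+\sigma Q^B$.
\end{proof}

\subsection{Representation and best response}

Let $\mathsf s(p):=\operatorname{sgn}(p)(|p|-\delta)^+/(2\lambda)$. For $q=Q^C_{t-}$ and $0\le y\le q$, define the marginal value of pool $i$ by
\[
m_i(y):=\lambda_0^{(i)}(q-y)\,e^{-\rho\alpha_Cy(2q-y)}\int_{(y,\infty)}e^{-\rho K_t(i,r)}F_i(dr).
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}[leftmargin=1.6em]
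\item Fix $\alpha\in\mathcal A$ with bounded state. Every $\xi\in\mathcal C^\star$, and in particular every $\xi\in\mathcal C$, equals $Y^\alpha_T$ for exactly one $(Y_0,Z,K)\in\R\times\mathbb H^2\times\mathbb K^2$ such that $Y^\alpha$ is tame. Moreover, $Y^\alpha\in\mathbb S^2$ and $(Z,K)\in\mathcal Z$. Consequently, $\mathcal C^\star$ is the set of terminal values of tame processes \eqref{eq:Y}.

\item Let $Y_0\in\R$ and $(Z,K)\in\mathcal Z$, and suppose that a broker who plays $\alpha\in\mathcal A$ receives $Y^\alpha_T$. Then
\[
V^B_0=-e^{-\rho\bar Y_0},\qquad\bar Y_0:=Y_0+X^B_0-\alpha_CQ_0^2,
\]
and the supremum is attained. A strategy $\alpha\in\mathcal A$ is optimal if and only if the following conditions hold $dt\,d\PP^0$-almost everywhere.
\begin{enumerate}
\item[(a)] If $\alpha_C>0$ and $q=Q^C_{t-}>0$, there is $\vartheta\ge0$ such that
\[
m_i(\ell^i_t)\le\vartheta\ \text{ for all }i,\qquad m_i(\ell^i_t-)\ge\vartheta\ \text{ if }\ell^i_t>0,\qquad\vartheta\Big(q-\sum_i\ell^i_t\Big)=0.
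\]
\item[(b)] $\nu_t=\mathsf s(bZ_t-2\alpha_CQ^C_t)$.
\item[(c)] $h_t=\mathsf s(bZ_t-2\alpha_BQ^B_t)$.
\item[(d)] $u_t=(-\eint-2\alpha_BQ^B_t+2\alpha_CQ^C_t)^+/(2\ktox)$.
\end{enumerate}
For $M=1$, the order $\ell_t=q$ satisfies \textup{(a)}. If the $F_i$ are continuous and $K_t(i,r)=K^i_t$, then \textup{(a)} implies that
\begin{equation}\label{eq:equal}
\lambda_0^{(i)}e^{-\rho K^i_t}(q-\ell^i_t)\,e^{-\rho\alpha_C\ell^i_t(2q-\ell^i_t)}\big(1-F_i(\ell^i_t)\big)
\end{equation}
takes the same value in all pools with $\ell^i_t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:growth} and Proposition~\ref{prop:bsde}. We prove part 2.

\textbf{Step 1: the upper bound.} Fix $\alpha\in\mathcal A$ and put $\psi:=e^{-\rho(K+\Delta)}$. Adding \eqref{eq:G} and \eqref{eq:Y}, and using \eqref{eq:h}, we find
\begin{align*}
d\big(\log L^\alpha-\rho(Y^\alpha+G)\big)&=\rho(H^B-h^B)dt+(\theta^\alpha-\rho Z)dW-\tfrac12(\theta^\alpha-\rho Z)^2dt\\
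&\quad+\int_E\log\psi\,d\mu-\int_E(\psi-1)d\pi\,dt.
\end{align*}
We have $\theta^\alpha-\rho Z\in\mathcal V$ and $\psi\le e^{-\rho K}\le C(1+N_-)$. The last four terms are therefore $d\log D$ for a positive martingale $D$ as in Lemma~\ref{lem:mart}. Hence
\[
\E^{\PP^\alpha}\big[-e^{-\rho(Y^\alpha_T+G_T)}\big]=-e^{-\rho\bar Y_0}\,\E\Big[D_T\,e^{\rho\int_0^T(H^B-h^B)dt}\Big]\le-e^{-\rho\bar Y_0}.
\]
Equality holds if and only if $\alpha_t$ maximizes $h^B$ almost everywhere.

\textbf{Step 2: the maximizers.} The function $h^B$ separates in $\nu,h,u,\ell$. It is strictly concave in the first three variables, with maximizers (b), (c) and (d). By Fubini's theorem, it depends on $\ell$ only through the additive term
\[
\frac1\rho\int_Ee^{-\rho K}(1-e^{-\rho\Delta})d\pi=2\alpha_C\sum_i\int_0^{\ell^i}m_i(y)dy.
\]
If $\alpha_C=0$ or $q\le0$, every feasible $\ell$ is a maximizer. Otherwise, extend $m_i$ by zero beyond $q$. Each $m_i$ is nonincreasing and right-continuous, so the sum is concave. Its Kuhn--Tucker conditions on $\mathcal L(q)$ are necessary and sufficient, and they are (a).

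\textbf{Step 3: attainment.} The objective in $\ell$ is continuous and $\mathcal L(q)$ is compact. We may thus select a maximizer that is jointly measurable, predictable in $(t,\omega)$ and Borel in $q$. Between arrivals, (b)--(d) give an ordinary differential equation for $(Q^C,Q^B)$ that is uniformly Lipschitz in these variables. We solve it pathwise, and apply the selected order at each of the finitely many arrivals. A fill never increases $|Q^C|$, so Gronwall's lemma gives
\[
|Q^C_t|+|Q^B_t|\le C\Big(1+\int_0^t|Z_s|ds\Big).
\]
The rates $\nu,h,u$, evaluated at left limits, then belong to $\mathbb H^2\cap\mathcal V$. The strategy is admissible, and it is optimal by Step 1.
\end{proof}

\begin{remark}
The printed Hamiltonian of Remark~\ref{rem:drift} also reduces to the form \eqref{eq:f}, so part 1 holds for it too. Further, suppose that $\xi$ and $\mathbf X$ depend only on $W$ and the $M$ arrival processes. Then Section~\ref{sec:bsde} applies in that smaller filtration, and $K$ is $\R^M$-valued as in \cite{MW25}.
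\end{remark}

\section{Counterexamples to the printed statement}\label{sec:examples}

Except in the last paragraph, we take $\alpha_B=\alpha_C=0$, $\varsigma=0$ and $X^B_0=0$. The jump term of \eqref{eq:h} is then nonpositive, and it vanishes at $k=0$. The idle strategy $\alpha=0$ has $G=0$ and constant state $(Q_0,0,0)$, at which our Hamiltonian equals the printed one. Note that $0\in\mathcal C$. The participation constraint in $\Xi$ plays no role, since a constant can be added to $Y$.

\paragraph*{Square integrability is not enough.}
Let $\eint>0$ and $c<0$. Along the idle strategy, $-\frac\rho2z^2\le H^B\le\frac c2z^2$ at $k=0$. Take $Y_0=-1$ and $K=0$. Let $Z_t=(T-t)^{-1/2}$ until $Y$ first reaches $0$, and $Z_t=0$ afterwards. In the clock $\int_0^t(T-s)^{-1}ds$, and up to this hitting time, $Y+1$ dominates a Brownian motion with drift $|c|/2$. The latter reaches $1$ in a time of finite mean, and its infimum has an exponential tail. Hence $Z\in\mathbb H^2$, $Y\in\mathbb S^2$ and $Y_T=0$.

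The contract $\xi=0$ thus has a second square-integrable representation besides the zero one. The value formula fails for this triple, because idling yields $-1>-e^{\rho}=-e^{-\rho\bar Y_0}$. The identity $\mathcal C=\Xi$ fails as well: $(Z,K)=(1,0)$ generates $W_T$ plus a constant, which is not in $\mathcal C$ by Lemma~\ref{lem:growth}.

\paragraph*{The state cannot be arbitrary.}
Keep $\eint>0$ and $c<0$. For large $\phi$, both Hamiltonians are at most $-(q^B)^2$ when $\iota=0$. Let $U\ge0$ be $\mathcal F_{T/2}$-measurable, in $L^2$ but not in $L^4$. The strategy $\nu=-h=U\one_{\{t>T/2\}}$, $u=0$, $\ell=0$ belongs to $\mathcal A_0$ and has $I=0$. Along it, a square-integrable solution with $Y_T=0$ would satisfy
\[
Y_{T/2}=\E\Big[\int_{T/2}^TH^Bdt\,\Big|\,\mathcal F_{T/2}\Big]\le-\frac{T^3}{24}U^2.
\]
This contradicts $Y\in\mathbb S^2$.

\paragraph*{The payment must follow the realized state.}
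The feedback formulas do not give the best response to a random variable $\xi\in\mathcal C$ that stays fixed when the strategy varies. Take $\xi=0$, $\eint<0$ and $\phi=\lambda$. Whatever $(Z,K)$ is, formula (d) prescribes the constant $\bar u:=|\eint|/(2\ktox)$. Let $\alpha\in\mathcal A$ have $u=\bar u$, and let $\mathcal M:=\int_0^\cdot\sigma Q^B(dW-\theta^\alpha dt)$. From \eqref{eq:G} and $\int_0^TI^2dt\le C\int_0^T(\nu^2+h^2)dt$ we get
\[
G_T-\mathcal M_T+\frac\rho2\langle\mathcal M\rangle_T\le C-(\lambda-C)\int_0^T\big(\nu^2+h^2+(Q^B)^2\big)dt,
\]
with $C$ independent of $\lambda$ and $\alpha$. Integrating $\bar u=\dot Q^B-h$ against $t(T-t)$ and applying the Cauchy--Schwarz inequality bounds the last integral below by a positive constant, also independent of $\lambda$ and $\alpha$. For large $\lambda$, therefore, $e^{\rho G_T}\le e^{-\rho}\mathcal E(\rho\mathcal M)_T$. Jensen's inequality gives $\E^{\PP^\alpha}[-e^{-\rho G_T}]\le-e^\rho$. Every strategy that obeys (d) is thus strictly worse than idling.

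\paragraph*{The feedback can leave $\mathcal A_0$.}
Take $K=0$ and a constant $Z$ with $\mathsf s(bZ)<-Q_0/T$. Then (b) gives $Q^C_T<0$, which $\mathcal A_0$ excludes.

\paragraph*{The routing rule depends on $K$.}
The printed rule equalizes \eqref{eq:equal} without the factor $e^{-\rho K^i_t}$. Take $\alpha_C>0$, $q>0$, two pools with exponential liquidity laws, and $K^1\ne K^2$. Each $m_i$ is continuous, positive on $[0,q)$ and zero at $q$. Condition (a) then forces both orders into $(0,q)$, with $m_1(\ell^1)=m_2(\ell^2)>0$. The printed equality is incompatible with this.

\section{Conclusion}\label{sec:conclusion}

Along a strategy with bounded state, the tame representation of a contract follows from Lipschitz BSDE theory and two explicit barriers. For state-indexed payments with sensitivities in $\mathcal Z$, one exponential identity gives the broker's value and all best responses.

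Two questions are not settled here. One is to find the moment conditions on an unbounded state under which the representation persists. The other is the best response to a payment that cannot depend on the broker's hidden inventory, for which Section~\ref{sec:examples} shows that different feedback formulas are needed.

\end{document}
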